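# Multiple Experiments as Multiple Views: Generic Identification of the Joint Distribution of Potential Outcomes under a Common Covariate Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Several randomized trials identify the joint distribution of two potential outcomes if the law of the treated outcome given the untreated one is common to all trials and a rank condition holds. We replace this transportability assumption by one that allows an arbitrary positive joint distribution in each trial: a baseline covariate has the same odds ratios with the vector of potential outcomes in every trial. Under this assumption, with $K$ arms and $k$ outcome levels, $\lceil k^K/\{K(k-1)\}\rceil$ trials identify the joint distribution for almost all parameter values, provided the covariate has enough levels. With fewer trials, identification fails for almost all parameter values. For two arms the threshold is $\lceil k/2\rceil+1$, compared with the $k$ trials required by the earlier rank condition. We give a closed form for two trials with binary treatment and outcome, an asymptotically normal estimator, and an overidentification test. We also treat two arms with positive continuous densities on a compact outcome space, assuming infinitely many sufficiently varied trials that share their cross-world odds ratios. There a binary covariate identifies the joint distribution exactly when it is prognostic in some arm of some trial.

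**Keywords**: Causal Inference, Data Fusion, Generic Identifiability, Multivalued Treatment, Projective Reconstruction

## 1. Introduction

How many patients a treatment harms, and whether it caused an observed outcome, are questions about the joint distribution of potential outcomes (Heckman et al., 1997; Tian and Pearl, 2000). A randomized trial reveals only the margins of this distribution. Point identification from one trial usually rests on a support restriction such as monotonicity. Koch and Imai (2026) characterize the support restrictions that suffice.

Wu and Mao (2025) took a different route. If the trial indicator $G$ satisfies $Y^1\perp G\mid Y^0$, then $k$ trials with linearly independent control distributions identify the joint law of two $k$-level potential outcomes. Their result leaves two basic questions open. One is whether the trials must share a response mechanism at all. Shahn and Madigan (2025), who extend the method to covariates, argue that such an assumption holds exactly only in unusual settings. The other is whether multiple experiments can identify the joint law of more than two potential outcomes. Wu and Mao show that the natural three-arm version of their assumption contradicts its own rank condition.

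In this article, we address both questions. We assume that the vector of potential outcomes follows a multinomial logit with unrestricted trial effects, unrestricted effects of a discrete baseline covariate, and no interaction between the two. Trials may then differ in prognosis, in treatment response, and in the dependence between potential outcomes. We make three contributions.

First, we find the exact number of trials needed in this model. With $K$ arms and $k$ outcome levels, it is
$$m^*=\left\lceil \frac{k^K}{K(k-1)}\right\rceil .$$
Given $m^*$ trials and enough covariate levels, the joint law is globally identified at almost every parameter value. Given fewer trials, it is unidentified at almost every parameter value. For two arms, we also show that $k+1$ trials and $k+1$ covariate levels suffice almost everywhere, while $k$ of each do not.

Second, we provide estimation and testing. For two trials with binary treatment and outcome, the joint law has a closed form under an observable condition. For all the identified designs above, weighted least squares on subgroup frequencies is asymptotically normal at almost every parameter value and yields a chi-squared test of the model.

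Third, we extend identification to positive continuous densities on a compact outcome space. We assume in addition that the trials share their cross-world odds ratios, and that the effects of infinitely many trials are dense in some open set. For two arms, one binary covariate then identifies the joint law if and only if it is prognostic.

The use of several trials to learn cross-world quantities was developed by Jiang et al. (2016) for principal effects. Another related literature identifies response-type probabilities from proxies and instruments under conditional independence restrictions (Kawakami, 2021; Shingaki and Kuroki, 2021, 2023). The analogous restriction here, that the covariate is independent of the trial given the potential outcomes, is a special case of our model when all probabilities are positive. Our notion of generic identification follows Allman et al. (2009).

Our main proof draws on computer vision. Each trial acts as a camera that projects the unknown joint laws of the covariate strata onto their margins. For binary treatment and outcome, these are the reduced cameras of Carlsson and Weinshall (1998), and our closed form adapts the eight-point method of Longuet-Higgins (1981). Hartley and Schaffalitzky (2009) and Ito et al. (2020) prove reconstruction theorems for generic cameras in any dimension. The cameras arising from trials form a special subfamily, so those theorems do not apply directly. We adapt the divisor argument of Ito et al. and obtain the nondegeneracy it needs from a matroid argument.

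Section 2 fixes notation. Section 3 states the identification results, and Section 4 treats estimation and testing. Section 5 gives extensions and a comparison with transportability. Section 6 concludes. Proofs are in the Supplementary Material.

## 2. Setup

Let $A\in\{0,\dots,K-1\}$ be the treatment and $Y^a\in\{0,\dots,k-1\}$ the potential outcome under arm $a$, where $K,k\ge2$. The observed outcome is $Y=Y^A$. The vector $\mathbf Y=(Y^0,\dots,Y^{K-1})$ is the *response type*. It takes values in a set $\Omega$ of size $N=k^K$.

There are $m$ trials, indexed by $G\in\{1,\dots,m\}$. Each records a baseline covariate $X\in\{1,\dots,s\}$, which may be a cross-classification of several variables. Our target is the array
$$\pi_{gx}(y)=\mathbb P(\mathbf Y=y\mid G=g,X=x),\qquad y\in\Omega .$$
Averaging over the observed law of $X$ gives $\mathbb P(\mathbf Y\mid G=g)$, and hence harm rates and probabilities of causation in each trial.

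The $K$ margins of a law on $\Omega$ have $d=K(k-1)$ free coordinates, and $2\le d<N-1$. Let $v_y\in\mathbb R^{d+1}$ consist of a leading 1 followed by the indicators $\mathbb I(y_a=j)$, for all arms $a$ and all $j\ge1$. Let $M$ be the matrix with columns $v_y$. It has rank $d+1$, and $M\pi$ lists the total mass and the margins of $\pi$. Products and ratios of vectors are taken entrywise.

## 3. Generic Identification

### 3.1. Basic Assumptions

**Assumption 1** (Randomization). $A\perp\mathbf Y\mid(G,X)$, and $\mathbb P(A=a,X=x\mid G=g)>0$ for all $a,x,g$.

Under Assumption 1, the information in the data about the array consists of the vectors $M\pi_{gx}$.

**Assumption 2** (Common covariate effect). There are positive vectors $w_1,\dots,w_m$ and $\psi_1,\dots,\psi_s$, indexed by $\Omega$, such that
$$\pi_{gx}(y)=\frac{w_g(y)\psi_x(y)}{\sum_{y'}w_g(y')\psi_x(y')} .$$

Equivalently, every response type has positive probability, and the odds ratios between $X$ and $\mathbf Y$ are the same in all trials. For example, suppose trial $g$ recruits from a common population containing all types in every stratum, and enrolls a person with probability $c_g(X)w_g(\mathbf Y)$. The first factor may be a recruitment quota. The second allows any selection on the response type, including selection on the gain from treatment.

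Assumption 2 imposes nothing beyond positivity on the laws $\mathbb P(\mathbf Y\mid G=g)$. Indeed, a positive matrix $(\psi_x(y))$ can be scaled by row and column factors to have any prescribed positive margins $\mathbb P(X\mid G=g)$ and $\mathbb P(\mathbf Y\mid G=g)$ (Sinkhorn, 1967). The column factors serve as $w_g$.

The array is unchanged if any $w_g$ or $\psi_x$ is multiplied by a positive scalar. It is also unchanged if all $w_g$ are multiplied, and all $\psi_x$ divided, by one positive vector. We can remove this freedom by taking all the vectors to be probability vectors, with $w_1$ uniform. This gives a bounded parameter set $\Theta$ of dimension $(m+s-1)(N-1)$.

We say that the array is *identified* if no other array satisfying Assumption 2 has the same margins. A statement holds *generically* if it holds for Lebesgue-almost every $(w,\psi)$, or equivalently almost everywhere on $\Theta$. Only the true parameter is required to be generic. The competing parameter is arbitrary.

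### 3.2. Identifiability from Two Trials with a Binary Outcome

Let $K=k=m=2$. Write $M\pi_{1x}=z_x=(1,p_x,q_x)^\top$, where $p_x$ and $q_x$ are the control and treated risks in stratum $x$ of trial 1. Write $z'_x=(1,p'_x,q'_x)^\top$ for trial 2. Define
$$h(z,z')=\big((1-p)p',\ \ p(1-p'),\ \ (1-q)q',\ \ q(1-q'),\ \ pq'-qp'\big)^\top .$$
For $\tau\in\mathbb R^5$, let $F_\tau$ be the $3\times3$ matrix with $z^\top F_\tau z'=\tau^\top h(z,z')$.

**Condition 1.** (i) The $s\times5$ matrix $H$ with rows $h(z_x,z'_x)^\top$ has rank 4. (ii) If $\tau$ spans the null space of $H$ and $F=F_\tau$, then $Fv_y\neq0$ for all $y$ and $Fz'_x\ne0$ for all $x$.

Both parts involve only observable risks.

**Theorem 1** (Binary outcome). Let $K=k=m=2$. Under Assumptions 1–2 and Condition 1, the array is identified. Up to scale, $w=w_2/w_1$ is the unique solution of
$$w(y')\,v_y^\top Fv_{y'}+w(y)\,v_{y'}^\top Fv_y=0,\qquad y,y'\in\Omega. \tag{1}$$
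The law $\pi_{1x}$ is the unique solution of the linear conditions $M\pi=z_x$ and $M(w\pi)\in\mathbb Rz'_x$, and $\pi_{2x}\propto w\pi_{1x}$. If $s\ge4$, Condition 1 holds generically.

When the denominators are nonzero, (1) gives
$$\frac{w(1,0)}{w(0,0)}=-\frac{\tau_2}{\tau_1},\qquad \frac{w(0,1)}{w(0,0)}=-\frac{\tau_4}{\tau_3},\qquad \frac{w(1,1)}{w(0,0)}=-\frac{\tau_2+\tau_4}{\tau_1+\tau_3}.$$

**Example 1** (Harm rate). Suppose the population risks are as follows.

| $x$ | $(p_x,q_x)$ | $(p'_x,q'_x)$ |
|---|---|---|
| 1 | $(1/2,\ 1/2)$ | $(8/11,\ 7/11)$ |
| 2 | $(2/7,\ 2/7)$ | $(4/7,\ 1/2)$ |
| 3 | $(2/7,\ 5/7)$ | $(8/17,\ 13/17)$ |
| 4 | $(5/7,\ 2/7)$ | $(17/20,\ 7/20)$ |

Condition 1 holds with $\tau=(3,-9,-2,4,-1)^\top$. With types ordered as $00,01,10,11$, we obtain $w\propto(1,2,3,5)$, and $\pi_{11}$ is uniform. The harm rate $\mathbb P(Y^0=1,Y^1=0\mid G=1,X=1)$ is therefore $1/4$. Imposing transportability within this stratum would fit its four risks exactly and give $1/10$.

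### 3.3. Extension to Categorical Outcomes and Multivalued Treatments

Let $m^*=\lceil N/d\rceil$ and $s^*=(m^*-1)(N-1)+1$. The following is our main result.

**Theorem 2** (Exact number of trials). Let $K,k\ge2$, and let Assumptions 1–2 hold.

(a) If $m\ge m^*$ and $s\ge s^*$, the array is generically identified.

(b) If $msd<(m+s-1)(N-1)$, then generically a continuum of arrays satisfying Assumption 2 has the observed margins. This is the case for every $s$ when $m<m^*$.

Each stratum supplies $md$ margins and introduces $N-1$ unknowns. Thus $m^*$ is the first number of trials at which a stratum can carry surplus information about the trial effects. Part (a) says that a surplus of even one equation per stratum eventually determines all trial effects, with no second solution anywhere in the parameter space.

| Arms $K$ | Levels $k$ | $m^*$ | $s^*$ | Trials required by Wu and Mao's rank condition |
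|---|---|---|---|---|
| 2 | 2 | 2 | 4 | 2 |
| 2 | 4 | 3 | 31 | 4 |
| 2 | $k$ | $\lceil k/2\rceil+1$ | $\lceil k/2\rceil(k^2-1)+1$ | $k$ |
| 3 | 2 | 3 | 15 | not covered |
| 4 | 2 | 4 | 46 | not covered |

We do not claim that $s^*$ is minimal. For two arms, additional trials greatly reduce the number of strata needed.

**Theorem 3** (Few strata). Let $K=2$, and let Assumptions 1–2 hold. If $m\ge k+1$ and $s\ge k+1$, the array is generically identified. If $m\le k$ and $s\le k$, it is generically not identified.

The model is symmetric in trials and strata, so Theorem 2 also holds with $m$ and $s$ exchanged. For binary treatment and outcome, generic identification therefore holds with two trials and four strata, three trials and three strata, or four trials and one binary covariate.

## 4. Estimation and Inference

### 4.1. Estimation

We condition on the number $n_{gxa}$ of units in each trial, stratum and arm, and assume independent sampling within these cells. Let $n$ be the total sample size, and suppose each $n_{gxa}/n$ has a positive limit.

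Let $\Phi(\theta)\in\mathbb R^{msd}$ stack the free marginal probabilities implied by $\theta\in\Theta$, and let $\hat z$ stack the corresponding frequencies. Then $\sqrt n\{\hat z-\Phi(\theta)\}\to\mathcal N(0,\Sigma)$ in distribution, where $\Sigma$ is a positive definite, block-diagonal multinomial covariance matrix. With $\hat\Sigma$ its plug-in estimate, let $\hat\theta$ minimize over $\Theta$ the criterion
$$Q_n(\theta')=n\{\hat z-\Phi(\theta')\}^\top\hat\Sigma^{-1}\{\hat z-\Phi(\theta')\}.$$
Only subgroup outcome tables are needed.

**Theorem 4.** Let Assumptions 1–2 hold, and let $(m,s)$ be any design for which the array is generically identified. For almost every $\theta\in\Theta$, the Jacobian $D$ of $\Phi$ at $\theta$ has full column rank, $\hat\theta$ exists with probability tending to one, and
$$\sqrt n(\hat\theta-\theta)\xrightarrow{d}\mathcal N\big(0,(D^\top\Sigma^{-1}D)^{-1}\big),\qquad Q_n(\hat\theta)\xrightarrow{d}\chi^2_{\,msd-(m+s-1)(N-1)} .$$

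The delta method gives intervals for smooth functionals of the joint laws. The result is pointwise in $\theta$. Precision can be poor near the exceptional set, which contains the cases of identical trials and of an irrelevant covariate.

### 4.2. Testing Assumption 2

The statistic $Q_n(\hat\theta)$ tests the equality restrictions that Assumption 2 places on the margins. With binary treatment and outcome, ten trials and four strata, it has 41 degrees of freedom. The test can refute the assumption but cannot confirm it, because other couplings of the same margins produce the same data.

## 5. Extensions

### 5.1. Principal Causal Effects

Let treatment and outcome be binary, and let $S$ be a binary post-treatment variable. The pair $(S,Y)$ is a four-level outcome, so Theorems 2 and 3 give the following.

**Corollary 1.** Let Assumptions 1–2 hold for the response type $(S^0,Y^0,S^1,Y^1)$. Suppose that $m\ge3$ and $s\ge31$, or that $m,s\ge5$. Then the joint law of this response type is generically identified in every trial, and so are all principal effects $\mathbb E[Y^1-Y^0\mid S^0,S^1,G=g]$.

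### 5.2. Continuous Outcomes

Now let outcomes lie in a compact metric space $\mathcal Y$ with at least two points, and let $\mu$ be a probability measure on $\mathcal Y$ with full support. Let $X\in\{1,2\}$, and consider a sequence of trials $g=1,2,\dots$. Write $\pi_{gx}$ for the conditional density of $\mathbf Y$ with respect to $\mu^K$. Let $\mathcal E$ be the space of $K$-tuples of continuous functions on $\mathcal Y$ with $\mu$-mean zero, under the supremum norm.

**Assumption 3** (Additive selection). There are positive continuous functions $\psi_1,\psi_2$ on $\mathcal Y^K$ and elements $\alpha_g\in\mathcal E$ such that
$$\pi_{gx}(y)\propto\psi_x(y)\exp\Big\{\sum_a\alpha_{ga}(y_a)\Big\}.$$

This is Assumption 2 with the added requirement that, within each stratum, the trials share their cross-world odds ratios. The odds ratios themselves are unrestricted, and each trial may still select on every potential outcome.

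**Condition 2** (Varied trials). The closure of $\{\alpha_g:g\ge1\}$ in $\mathcal E$ has nonempty interior.

Condition 2 holds almost surely if the $\alpha_g$ are independent draws from a law whose support contains a ball, however small. It does not require trials with extreme populations.

**Theorem 5** (Continuous outcome). Let Assumptions 1 and 3 and Condition 2 hold, and consider identification among arrays satisfying Assumption 3.

(a) The array is identified if, for every pair of arms and every fixed value of the other coordinates, $\psi_2/\psi_1$ is a nonconstant function of that pair of coordinates.

(b) For $K=2$, the array is identified if and only if $Y$ and $X$ are dependent in at least one arm of at least one trial.

### 5.3. Comparison with the Transportability Route of Wu and Mao (2025)

The two routes hold different things fixed. Wu and Mao fix the transition from $Y^0$ to $Y^1$ and need no covariate. We fix the association between a covariate and the response type, and let the transition vary freely between trials.

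Neither model contains the other. Their covariate-adjusted assumption $Y^1\perp G\mid(Y^0,X)$ permits an arbitrary interaction between trial and covariate in the law of $Y^0$, which Assumption 2 restricts. Their result also permits response types of probability zero. If their covariate-adjusted assumption is added to ours, $w_g/w_1$ must depend on $y_0$ alone. Theorems 1–3 remove that requirement, and Theorem 2 covers any number of arms.

## 6. Conclusion

Multiple experiments can identify the joint distribution of potential outcomes without sharing a response mechanism. Under a common covariate effect, and with enough covariate levels, generic identification requires exactly $\lceil k^K/\{K(k-1)\}\rceil$ trials. The assumption is still a cross-world restriction, and it is specific to the odds-ratio scale.

Two matters remain open. We have not determined the full set of identified designs $(m,s)$, for which the count in Theorem 2(b) gives a necessary condition. We have also not studied finite-sample performance, or inference that remains valid near the exceptional set.

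---

# Supplementary Material

## S1. Technical Proofs

The set of unidentified parameters in the finite model is semialgebraic by the Tarski–Seidenberg theorem, and hence measurable. Generic identification for $(m,s)$ implies it for every larger design, because each cell of the larger array lies in an $m\times s$ subarray that satisfies Assumption 2.

### S1.1. Proof of Theorem 1

Order the types as $00,01,10,11$. The kernel of $M$ is spanned by $\eta=(1,-1,-1,1)^\top$. For a positive vector $w$, put $e=M(w\eta)$, which is zero exactly when $w$ is constant. The determinant $\det[e,M(w\phi),z']$ is unchanged when a multiple of $\eta$ is added to $\phi$. Hence there is a matrix $F^w$ with
$$(M\phi)^\top F^wz'=\det[e,M(w\phi),z']\qquad\text{for all }\phi\in\mathbb R^4,\ z'\in\mathbb R^3 .$$
Since $M(w\phi)$ ranges over $\mathbb R^3$, the kernel of $F^w$ is $\mathbb Re$ whenever $e\neq0$. Also,
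$$v_y^\top F^wv_{y'}=w(y)\det[e,v_y,v_{y'}]. \tag{S1}$$

The four conditions $v_y^\top Bv_y=0$ on a $3\times3$ matrix $B$ are linearly independent. They therefore define a five-dimensional space, which is $\{F_\tau:\tau\in\mathbb R^5\}$. By (S1), $F^w=F_{\tau(w)}$ for some $\tau(w)$.

Let $w=w_2/w_1$ for any parameter compatible with the data. Then $z_x^\top F^wz'_x=0$ for all $x$, so $H\tau(w)=0$. The vector $w$ is not constant, since otherwise $z_x=z'_x$ for all $x$ and $H$ would have rank at most 2. By Condition 1(i), $F^w$ is a nonzero multiple of $F$, and (S1) yields (1).

By Condition 1(ii), $e$ is parallel to no $v_y$. Any three of the $v_y$ form a basis. So for each $y$, at most one $y'\ne y$ has $\det[e,v_y,v_{y'}]=0$. The pairs with nonzero determinant thus form a connected graph on $\Omega$, and (1) determines $w$ up to scale.

Two solutions of the linear conditions for $\pi_{1x}$ differ by a vector $t\eta$ with $te\in\mathbb Rz'_x$. Condition 1(ii) forces $t=0$. This proves identification.

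For genericity, fix $w$ with distinct entries. If $e$ were parallel to $v_y$, the three entries of $w$ other than $w(y)$ would be equal. Also, $z'_x$ is not parallel to $e$ for almost every $\psi_x$. So part (ii) holds generically once part (i) does.

Suppose $(M\phi)^\top B\,M(w\phi)=0$ for all positive $\phi$, and hence for all $\phi$. Replacing $\phi$ by $\phi+\eta$ shows that the row vector $(M\phi)^\top B$ annihilates both $M(w\phi)$ and $e$. Thus $z^\top B=c(z)\,z^\top F^w$ whenever $z^\top F^w\neq0$. Because $F^w$ has rank 2, linearity forces $c(z)$ to be constant, and $B$ is a multiple of $F^w$. The possible rows of $H$ therefore span a four-dimensional space. Some $4\times4$ minor of $H$ is then a nonzero rational function of $(\psi_1,\dots,\psi_4)$, so part (i) holds generically. ∎

### S1.2. Proof of Theorem 2

We first prove three lemmas. Fix a type $o\in\Omega$. Call $I\subset\Omega\setminus\{o\}$ *free* if the vectors $v_y$, $y\in I\cup\{o\}$, are linearly independent.

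**Lemma S1.** For every $j\ge1$, there are $j$ disjoint free sets, possibly empty, of total size $\min(N-1,jd)$.

*Proof.* The free sets are the independent sets of a matroid on $\Omega\setminus\{o\}$. The rank $r(E)$ of a set $E$ is the dimension of the space $L$ spanned by the differences $v_y-v_o$, $y\in E$. We claim that
$$|E|\le r(E)(N-1)/d. \tag{S2}$$

Let $L_a$ consist of the vectors in $L$ whose blocks for arms $0,\dots,a-1$ vanish. Put $r_a=\dim L_a-\dim L_{a+1}$, so that $\sum_ar_a=r(E)$. Among the types in $E\cup\{o\}$ with given values of $y_0,\dots,y_{a-1}$, the arm-$a$ blocks of $v_y$ lie in an affine space of dimension $r_a$. Distinct values of $y_a$ give affinely independent blocks, so at most $r_a+1$ values occur. Therefore
$$|E|+1\le\prod_a(1+r_a)\le\{1+r(E)/K\}^K .$$
The function $t\mapsto(1+t/K)^K-1$ is convex, equals 0 at $t=0$, and equals $N-1$ at $t=d$. This proves (S2).

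By the matroid union theorem (Oxley, 2011), the largest union of $j$ independent sets has size $\min_E\{N-1-|E|+j\,r(E)\}$. By (S2), each term is at least $N-1-|E|+jd|E|/(N-1)$. This expression is linear in $|E|\in[0,N-1]$, so it is at least $\min(N-1,jd)$. Passing to subsets makes the sets disjoint. ∎

In the next two lemmas, $m$ is any integer with $md\ge N$, so that $m\ge2$. We work over $\mathbb C$, and *general* means in a nonempty Zariski-open set. Such a set contains almost every positive real point. We repeatedly use the following fact: if a matrix with polynomial entries has nullity at most $c$ at one point, then it has nullity at most $c$ at a general point.

For $w=(w_1,\dots,w_m)\in\mathbb C^{mN}$, put $C_g=M\operatorname{diag}(w_g)$. For $\psi\in\mathbb C^N$ and a nonempty set $J\subset[m]=\{1,\dots,m\}$, define
$$\mathcal N_J(w,\psi)=\{(\phi,\lambda)\in\mathbb C^N\times\mathbb C^J:\ C_g\phi=\lambda_gC_g\psi\text{ for all }g\in J\},\qquad\nu_J=\dim\mathcal N_J .$$
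Call $(w,\psi)$ *regular* if $\nu_{[m]}\le1$, and $\nu_J\le d$ whenever $|J|=m-1$. Regularity is a Zariski-open condition. At a regular pair, $\mathcal N_{[m]}$ is spanned by $(\psi,\mathbf 1)$, and consequently every $C_g\psi$ is nonzero. Let $\delta_y$ denote the unit vector at $y$.

**Lemma S2.** (a) For each fixed $\psi\ne0$ and each $J$, a general $w$ satisfies $\nu_J\le\max(1,N-|J|d)$. In particular, $(w,\psi)$ is regular for general $w$.

(b) The set $\mathcal B$ of nonregular pairs has codimension at least 2 in $\mathbb C^{mN}\times\mathbb C^N$.

*Proof.* (a) Choose $o$ with $\psi(o)\neq0$. Given free sets $I_g$, let $w_g$ be the indicator of $I_g\cup\{o\}$. The equation $C_g\phi=\lambda_gC_g\psi$ then says that $\phi=\lambda_g\psi$ on $I_g\cup\{o\}$. Every $\lambda_g$ equals $\phi(o)/\psi(o)$, and so
$$\nu_J=N-\Big|\bigcup_{g\in J}I_g\Big|. \tag{S3}$$
Lemma S1 gives the stated bound at one $w$, and hence at a general $w$. Regularity follows from $md\ge N$.

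(b) Suppose $\mathcal B$ contains the zero set of a nonconstant polynomial $P(w,\psi)$. If $P$ depended only on $\psi$, it would have a zero $\psi\neq0$, contradicting (a). So $P$ involves some variable $\xi=w_g(y)$. For general values of the other variables, $P$ then has a root $\xi\in\mathbb C$. We obtain a contradiction by showing that, for general values of the other variables, the pair is regular for *every* $\xi$.

Changing $\xi$ to $\xi'$ changes $C_g(\phi-\lambda_g\psi)$ by
$$(\xi'-\xi)\{\phi(y)-\lambda_g\psi(y)\}v_y. \tag{S4}$$
We also use the fact that relabeling the outcomes within each arm acts transitively on $\Omega$ and preserves linear dependence among the $v_y$.

*The bound on $\nu_{[m]}$.* In the system defining $\mathcal N_{[m]}$, add a scalar unknown $u$ and replace equation $g$ by $C_g\phi=\lambda_gC_g\psi+uv_y$. Let $\mathcal N^+$ be the solution space. Then $\nu_{[m]}\le\dim\mathcal N^+$. By (S4), a change in $\xi$ is absorbed by $u$, so $\dim\mathcal N^+$ does not depend on $\xi$.

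By Lemma S1, $\Omega\setminus\{o\}$ can be partitioned into $m$ free sets. Since $md>N-1$, one of them, say $I$, has fewer than $d$ elements. Some column of $M$ then lies outside the span of the columns indexed by $I\cup\{o\}$. After relabeling, which may move $o$, we can assume that $I=I_g$ and that this column is $v_y$. Take indicator weights as in (a), and $\psi=\delta_o$. Equation $g$ forces $u=0$, and (S3) gives $\dim\mathcal N^+=1$. Hence, for general values of the other variables, $\nu_{[m]}\le1$ for every $\xi$.

*The bound on $\nu_J$ for $|J|=m-1$.* If $g\notin J$, then $\nu_J$ does not depend on $\xi$, and (a) applies. If $g\in J$, put
$$\mathcal N^-=\mathcal N_J\cap\{\phi(y)=\lambda_g\psi(y)\}.$$
Then $\nu_J\le\dim\mathcal N^-+1$, and by (S4) the space $\mathcal N^-$ does not depend on $\xi$.

Since $N-d\le\min\{N-1,(m-1)d\}$, there are disjoint free sets $I_h$, $h\in J$, of total size exactly $N-d$. As $d\ge2$, some type other than $o$ lies in none of them. After relabeling, this type is $y$. With indicator weights and $\psi=\delta_o$, (S3) gives $\nu_J=d$. The coordinate $\phi(y)$ is unconstrained in $\mathcal N_J$, so $\dim\mathcal N^-=d-1$. Hence, for general values of the other variables, $\nu_J\le d$ for every $\xi$.

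Intersecting these finitely many open sets gives the contradiction. ∎

Call $w$ *good* if its entries are nonzero and it has the following three properties.

- **(G1)** The set of $\psi$ for which $(w,\psi)$ is not regular has codimension at least 2 in $\mathbb C^N$.
- **(G2)** The pair $(w,\delta_y)$ is regular for every $y$.
- **(G3)** For general $\psi$, we have $\nu_J\le\max(1,N-|J|d)$ for every $J$.

A general $w$ is good. Property (G1) follows from Lemma S2(b) and the theorem on the dimension of fibers. The other two follow from Lemma S2(a).

Let $\tilde w$ be a second family of weights with nonzero entries, and put $\tilde C_g=M\operatorname{diag}(\tilde w_g)$. Say that $\tilde w$ *explains* $\psi$ if there are a vector $\phi$ and nonzero scalars $\lambda_g$ with $\tilde C_g\phi=\lambda_gC_g\psi$ for all $g$. Write $\tilde w\sim w$ if $\tilde w_g=c_g\,t\,w_g$ for some scalars $c_g$ and one vector $t$. Equivalent families explain the same vectors.

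**Lemma S3.** If $w$ is good and $\tilde w$ explains a Zariski-dense set of vectors, then $\tilde w\sim w$.

*Proof.* **Step 1: a polynomial solution.** The equations $\tilde C_g\phi=\lambda_gC_g\psi$ are linear in $(\phi,\lambda)$. By Cramer's rule, they have polynomial solutions in $\psi$ that form a basis of the solution space for general $\psi$. Some such $\psi$ is explained. A suitable constant linear combination of the basis therefore gives polynomials with
$$\tilde C_g\Psi(\psi)=\lambda_g(\psi)\,C_g\psi,\qquad\lambda_g\not\equiv0,\qquad g\in[m]. \tag{S5}$$
The entries of $C_g\psi$ are $d+1$ independent linear forms. So an irreducible common factor of the entries of $\Psi$ divides every $\lambda_g$ and can be cancelled. We may thus assume that $\{\Psi=0\}$ has codimension at least 2.

**Step 2: the two image varieties coincide.** Let $\mathbf P^d$ denote complex projective space. Let $V\subset(\mathbf P^d)^m$ be the closure of the image of $\psi\mapsto([C_g\psi])_g$, and let $V_J$ be its projection to the factors in $J$. Define $\tilde V$ and $\tilde V_J$ in the same way.

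The differential of $\psi\mapsto([C_g\psi])_{g\in J}$ has a kernel of dimension $\nu_J$. By (G3), $\dim V_J\ge\min(N-1,|J|d)$, and in particular $\dim V=N-1$. By (S5), $V\subset\tilde V$. Since $\tilde V$ is irreducible and has dimension at most $N-1$, we get $V=\tilde V$.

Let $R_J$ be the rank of the matrix obtained by stacking $\tilde C_g$, $g\in J$. Then $\dim\tilde V_J\le R_J-1$, so
$$R_J\ge\min(N,|J|d+1). \tag{S6}$$

**Step 3: transferring solutions.** Consider
$$\tilde{\mathcal I}=\{([\phi],z)\in\mathbf P^{N-1}\times(\mathbf P^d)^m:\ \tilde C_g\phi\in\mathbb Cz_g\text{ for all }g\}.$$
This set is locally defined by $md$ equations, so each of its components has dimension at least $N-1$.

Take the part of $\tilde{\mathcal I}$ on which $\{g:\tilde C_g\phi=0\}$ equals a given nonempty set $J$. It is empty if $R_J=N$. Otherwise, by (S6), its dimension is at most $N-1-R_J+|J|d\le N-2$. Hence the part on which all $\tilde C_g\phi$ are nonzero is dense in $\tilde{\mathcal I}$. It follows that $\tilde{\mathcal I}$ projects into $\tilde V=V$.

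Define $\mathcal I$ in the same way from $w$. Its projection to $(\mathbf P^d)^m$ is closed, and so contains $V$. We have shown:

> (∗) If the system $\tilde C_g\phi\in\mathbb Cz_g$, $g\in[m]$, has a nonzero solution, then so does the system $C_g\phi\in\mathbb Cz_g$, $g\in[m]$.

**Step 4: each $\lambda_g$ is constant.** Suppose some $\lambda_g$ is not constant. By (G1) and Step 1, the hypersurface $\{\lambda_g=0\}$ contains a point $\psi$ such that $(w,\psi)$ is regular and $\Psi(\psi)\neq0$. Put $z_h=C_h\psi$ for $h\ne g$, and let
$$\mathcal K=\{\phi:\ C_h\phi\in\mathbb Cz_h\text{ for all }h\neq g\}.$$
By regularity, $\dim\mathcal K\le d$. We can therefore choose $z_g\in\mathbb C^{d+1}$ outside the subspace $C_g\mathcal K$.

By (S5), $\tilde C_g\Psi(\psi)=0$, and $\tilde C_h\Psi(\psi)\in\mathbb Cz_h$ for $h\neq g$. By (∗), there is a nonzero $\phi\in\mathcal K$ with $C_g\phi\in\mathbb Cz_g$. The choice of $z_g$ forces $C_g\phi=0$. This gives a nonzero element of $\mathcal N_{[m]}(w,\psi)$ whose $g$th multiplier is zero. But that space is spanned by $(\psi,\mathbf 1)$, a contradiction.

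**Step 5: the remaining linear map is diagonal.** Let $T$ be the linear part of $\Psi$. By (S5) and Step 4, $\tilde C_gT=\lambda_gC_g$, where the $\lambda_g$ are nonzero constants. If $T\phi=0$, then $(\phi,0)\in\mathcal N_{[m]}(w,\delta_y)$, and (G2) gives $\phi=0$. So $T$ is invertible. For each $y$ and $g$,
$$C_gT^{-1}\delta_y=\lambda_g^{-1}\tilde w_g(y)v_y\in\mathbb C\,C_g\delta_y .$$
By (G2), $T^{-1}\delta_y=t(y)\delta_y$ for some scalar $t(y)$. Substituting gives $\tilde w_g(y)=\lambda_g\,t(y)\,w_g(y)$. ∎

*Proof of Theorem 2(a).* It suffices to take $m=m^*$. Fix a good positive $w$. Every equivalence class of weights with nonzero entries has a representative with $\tilde w_1=\mathbf 1$ and $\tilde w_g(o)=1$ for all $g$. These representatives form a variety of dimension $(m-1)(N-1)$.

Let $\mathcal Z$ be the set of $(\tilde w,\psi_1,\dots,\psi_s)$ such that $\tilde w$ is a representative, $\tilde w\not\sim w$, and $\tilde w$ explains every $\psi_x$. By Chevalley's theorem, $\mathcal Z$ is constructible. By Lemma S3, its fiber over each $\tilde w$ has dimension at most $s(N-1)$. Since $s>(m-1)(N-1)$,
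$$\dim\mathcal Z\le(m-1)(N-1)+s(N-1)<sN .$$
So the projection of $\mathcal Z$ to $\mathbb C^{sN}$ lies in a proper subvariety. Almost every positive $(\psi_1,\dots,\psi_s)$ avoids this subvariety and makes every pair $(w,\psi_x)$ regular.

At such a parameter, suppose a positive $(\tilde w,\tilde\psi)$ has the same margins. Then $\tilde w$ explains every $\psi_x$, so $\tilde w\sim w$. After a rescaling that preserves its array, we may take $\tilde w=w$. Then $C_g\tilde\psi_x\in\mathbb CC_g\psi_x$ for all $g$, and regularity gives $\tilde\psi_x\propto\psi_x$. The two arrays are therefore equal. Almost every positive $w$ is good, so Fubini's theorem completes the proof. ∎

*Proof of Theorem 2(b).* The map $\Phi:\Theta\to\mathbb R^{msd}$ is rational, so its Jacobian attains its maximal rank on an open set of full measure. That rank is at most $msd<\dim\Theta$. By the constant rank theorem, the fiber through each point of this set has positive dimension. Distinct points of $\Theta$ give distinct arrays.

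If $2\le m<m^*$, then $md\le N-1$, so $msd\le s(N-1)<(m+s-1)(N-1)$. If $m=1$, the required inequality follows from $d<N-1$. ∎

### S1.3. Proof of Theorem 3

For $K=2$, the inequality in Theorem 2(b) reads $(m+s-1)(k+1)-2ms>0$. The left side is affine in each of $m$ and $s$, and it is positive at the four corners of $[1,k]^2$. This proves the negative statement. The positive statement uses one more lemma.

**Lemma S4.** For $K=2$, $m=k+1$ and $s=k$, the Jacobian of $\Phi$ has full column rank at some point of $\Theta$.

*Proof.* Let $B$ be a positive $(k+1)\times k$ matrix, any $k$ rows of which are independent. Let $u_1,\dots,u_k$ be a basis of $\mathbb R^k$ consisting of positive vectors. Take $w_g(i,j)=B_{gi}$ and $\psi_x(i,j)=u_x(i)u_x(j)$. Under each $\pi_{gx}$, the two potential outcomes are independent.

Perturb $\log w_g$ in direction $\alpha_g$ and $\log\psi_x$ in direction $\beta_x$. We may assume $\alpha_1=0$. The margins have derivative zero exactly when, under each $\pi_{gx}$, the function $\alpha_g+\beta_x$ has constant conditional mean given $Y^0$ and constant conditional mean given $Y^1$. We must show that all $\alpha_g$ and $\beta_x$ are then constant.

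The first condition says that $\sum_j\{\alpha_g(i,j)+\beta_x(i,j)\}u_x(j)$ does not depend on $i$. Subtract the case $g=1$. Since the $u_x$ form a basis, $\alpha_g(i,j)$ does not depend on $i$, and we write it as $\alpha_g(j)$.

Fix $j\neq j'$. Put $f_g=\alpha_g(j)-\alpha_g(j')$ and $b_x(i)=\beta_x(i,j)-\beta_x(i,j')$. The second condition gives
$$\operatorname{diag}(f)Bu_x+B(u_xb_x)=0\qquad\text{for all }x. \tag{S7}$$
The left null space of $B$ is spanned by a vector $\ell$ with no zero entry. Multiplying (S7) by $\ell^\top$ and varying $x$ gives $(\ell f)^\top B=0$. So $f$ is constant, and $f=0$ because $f_1=0$. Since $B$ is injective, (S7) now gives $b_x=0$.

Thus each $\alpha_g$ is constant, and each $\beta_x$ depends only on $i$. The first condition then makes $\beta_x$ constant. ∎

Now take $m=s=k+1$, and note that $md=2(k^2-1)\ge N$. By Lemma S4, the complexified map $\Phi$ for the first $k$ strata is generically finite onto its image. So, for almost every $(w,\psi_1,\dots,\psi_k)$, the family $w$ is good and only finitely many equivalence classes of positive weights $\tilde w$ fit those $k$ strata.

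By Lemma S3, each such class other than that of $w$ explains only a null set of vectors $\psi_{k+1}$. For almost every $\psi_{k+1}$, therefore, only the class of $w$ fits all $k+1$ strata. Regularity then determines each $\psi_x$ up to scale, as in the proof of Theorem 2(a). ∎

### S1.4. Proof of Theorem 4

If the maximal rank of the Jacobian were less than $\dim\Theta$, the proof of Theorem 2(b) would contradict generic identification. So $\Phi$ is an immersion on an open set of full measure.

Because $\Theta$ is not compact, we must exclude approximate solutions near its boundary. The graph $\Gamma$ of $\Phi$ is a bounded semialgebraic set of dimension $\dim\Theta$. The frontier $\bar\Gamma\setminus\Gamma$ of a semialgebraic set has smaller dimension than the set itself (Bochnak et al., 1998, Section 2.8). Its projection $Z$ to $\mathbb R^{msd}$ therefore has dimension less than $\dim\Theta$. Since $\Phi$ is an immersion almost everywhere, the semialgebraic set $\Phi^{-1}(Z)$ has empty interior and is null.

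Take an identified $\theta\notin\Phi^{-1}(Z)$ at which $D$ has full column rank. Suppose $\Phi(\theta_j)\to\Phi(\theta)$, and let $\bar\theta$ be a limit point of $(\theta_j)$. The point $(\bar\theta,\Phi(\theta))$ lies in $\bar\Gamma$ but not in the frontier, so it lies in $\Gamma$. Identification gives $\bar\theta=\theta$. Thus $\|\Phi(\theta')-\Phi(\theta)\|$ is bounded away from zero outside each neighborhood of $\theta$. Since $\hat z\to\Phi(\theta)$ and $\hat\Sigma\to\Sigma$ in probability, $\hat\theta$ exists with probability tending to one and is consistent.

The usual expansion of the first-order condition (Newey and McFadden, 1994) gives
$$\sqrt n(\hat\theta-\theta)=(D^\top\Sigma^{-1}D)^{-1}D^\top\Sigma^{-1}\sqrt n\{\hat z-\Phi(\theta)\}+o_{\mathbb P}(1).$$
This proves the first limit. It also shows that $\sqrt n\,\hat\Sigma^{-1/2}\{\hat z-\Phi(\hat\theta)\}$ converges to the projection of a standard normal vector onto the orthogonal complement of the columns of $\Sigma^{-1/2}D$. That complement has dimension $msd-\dim\Theta$, which proves the second limit. ∎

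### S1.5. Proof of Theorem 5

We use the following theorem of Carlier and Laborde (2020). Let $\psi$ be measurable, bounded, and bounded away from zero on $\mathcal Y^K$. Consider tuples $(\varphi_a)\in L^\infty(\mu)^K$ whose first $K-1$ components have mean zero, and map each tuple to the $K$ marginal densities of $\psi\exp(\sum_a\varphi_a)$. This map is a diffeomorphism onto the set of tuples in $L^\infty(\mu)^K$ that are bounded away from zero and have equal integrals.

The map is real analytic, so its inverse is real analytic by the analytic inverse function theorem. For a tuple $\alpha$ of bounded mean-zero functions, let $\mathcal M_\psi(\alpha)$ denote the margins of the probability density proportional to $\psi\exp(\sum_a\alpha_a)$. It follows that $\mathcal M_\psi$ has a real analytic inverse, defined on all tuples of probability densities that are bounded and bounded away from zero.

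*Proof of (a).* Let $(\tilde\psi_1,\tilde\psi_2,(\tilde\alpha_g))$ satisfy Assumption 3 and give the observed margins. Put $r=\psi_2/\psi_1$ and $\tilde r=\tilde\psi_2/\tilde\psi_1$.

**Step 1: continuation.** The maps $\Lambda_x=\mathcal M_{\tilde\psi_x}^{-1}\circ\mathcal M_{\psi_x}$, $x=1,2$, are real analytic on $\mathcal E$, and both send $\alpha_g$ to $\tilde\alpha_g$. By continuity and Condition 2, they agree on an open set. Applying the identity theorem along lines shows that they agree on $\mathcal E$. Thus, for every $\alpha\in\mathcal E$, a single $\tilde\alpha$ reproduces the margins in both strata.

**Step 2: passing to finite supports.** Let $\rho=\bigotimes_a\rho_a$ be a product of finitely supported probability measures. Since $\mu$ has full support, each $\rho_a$ is a weak limit of probability measures proportional to $e^{\alpha_a}\mu$, with $\alpha\in\mathcal E$. By compactness, the corresponding probability measures proportional to $e^{\tilde\alpha_a}\mu$ converge along a subsequence to limits $\tilde\rho_a$. Put $\tilde\rho=\bigotimes_a\tilde\rho_a$. The functions $\psi_x$ and $\tilde\psi_x$ are continuous and positive, so:

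> (†) For $x=1,2$, the measures $\psi_x\rho$ and $\tilde\psi_x\tilde\rho$ have the same margins after normalization.

In particular, $\rho$ and $\tilde\rho$ have the same support.

**Step 3: two-point supports.** Let $\rho$ be supported on two types $y,y'$ that differ in one coordinate. On this support the margins determine the law. So (†) gives $r(y)/r(y')=\tilde r(y)/\tilde r(y')$. Any two types are joined by a chain of such moves, and after rescaling $\tilde\psi_2$ we have $\tilde r=r$. The function $b=\log(\tilde\psi_x/\psi_x)$ is therefore the same for both strata.

**Step 4: four-point supports.** Call a product set a *square* if it has two values in each of two coordinates and one value in every other coordinate. On a square, we use the binary matrix $M$ and the vector $\eta$ of Section S1.1.

Suppose the double difference $\eta^\top b$ on a square $Q$ is nonzero. Take any $\rho$ with support $Q$, and consider the laws $\pi\propto\psi_1\rho$ and $\tilde\pi\propto\tilde\psi_1\tilde\rho$. They have the same margins and different odds ratios, so $\tilde\pi=\pi+t\eta$ with $t\ne0$. By (†) for $x=2$, the vector $M(r\tilde\pi)$ is proportional to $M(r\pi)$. Hence $M(r\eta)\in\mathbb R\,M(r\pi)$.

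As $\rho$ approaches different corners of $Q$, the vector $M(r\pi)$ takes different directions. Therefore $M(r\eta)=0$, which means that $r$ is constant on $Q$. We conclude that the double difference of $b$ vanishes on every square on which $r$ is nonconstant.

Now suppose $r$ equals a constant $c$ on $Q$, and suppress the fixed coordinates. By hypothesis, there is a pair $(u,v)$ with $r(u,v)\neq c$. Each corner $(i,j)$ of $Q$ satisfies
$$b(i,j)=b(i,v)+b(u,j)-b(u,v).$$
This is trivial if $i=u$ or $j=v$. Otherwise it holds because $r$ is nonconstant on the square $\{i,u\}\times\{j,v\}$. Summing over the four corners with alternating signs shows that the double difference vanishes on $Q$ as well.

**Step 5: conclusion.** All double differences of $b$ vanish, so $b$ is a sum of continuous functions of single coordinates. The same is then true of $\log(\tilde\pi_{gx}/\pi_{gx})$. Because the two densities have equal margins,
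$$\int(\tilde\pi_{gx}-\pi_{gx})\log(\tilde\pi_{gx}/\pi_{gx})\,d\mu^K=0 .$$
The integrand is nonnegative and vanishes only where the densities agree. Hence $\tilde\pi_{gx}=\pi_{gx}$. ∎

*Proof of (b).* If $Y$ and $X$ are dependent in some arm of some trial, then $r$ is nonconstant, and (a) applies.

Conversely, suppose that the two strata have the same margins in every trial. Let $\tilde\psi$ be any positive continuous function. Put $\tilde\psi_1=\tilde\psi_2=\tilde\psi$ and $\tilde\alpha_g=\mathcal M_{\tilde\psi}^{-1}\{\mathcal M_{\psi_1}(\alpha_g)\}$. Each $\tilde\alpha_{ga}$ has a continuous version, because its exponential is a continuous marginal density divided by a positive continuous integral of $\tilde\psi$. This array satisfies Assumption 3 and reproduces all the margins. Its cross-world odds ratios are those of the arbitrary function $\tilde\psi$, so the array is not identified. ∎
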